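\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\secref}[1]{\nameref{#1}}

\title{How Elementary Estimates Decide Resurgence, Exclusion,\\ and Coexistence in a Game of Withheld Punishment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setcounter{secnumdepth}{0}

\begin{abstract}
\noindent Topaz models democratic backsliding by replicator dynamics with three strategies: defending institutions, disrupting them, and withholding punishment. His two main results concern populations that start with all three. If the strategies dominate one another cyclically and the product of the losses exceeds the product of the gains, every such non-equilibrium population approaches a heteroclinic cycle, and its time average accumulates on the boundary of a triangle. If non-punishers and disruptors can instead invade each other, a threshold separates coexistence from the exclusion of defenders. We prove both results in full by short direct calculations. One Lyapunov identity serves both regimes whenever an interior equilibrium exists. One differential inequality yields the cyclic order, the residence times, and the triangle. A logistic comparison gives exclusion, and an exact integral gives the $1/t$ rate at the threshold. Our contribution is a self-contained proof that needs no Poincar\'e--Bendixson theorem, classification of phase portraits, local analysis at saddles, or center manifold.
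\end{abstract}

\noindent\textbf{Keywords:} replicator dynamics, Lyapunov function, heteroclinic cycle, time average, Shapley triangle, transcritical bifurcation

\section{Introduction}
\label{sec:intro}

Those who defend democratic institutions may win every direct contest with disruptors and still fail to be rid of them. Topaz~\citep{Topaz} explains how this can happen by adding a third behavior, that of a public which spares disruptors and penalizes defenders. In his \emph{exploitation regime}, each behavior beats one other, and under a product condition on the payoffs disruption returns forever, for longer and longer periods. In his \emph{accommodation regime}, the public and the disruptors can invade each other, and a population containing all three behaviors settles at an equilibrium, with or without defenders. We ask how little mathematics these conclusions require.

The original argument draws on a good deal of theory. It lists the possible limit sets by the Poincar\'e--Bendixson theorem, removes periodic orbits by the classification of planar Lotka--Volterra systems~\citep{Zeeman,Hofbauer81,Bomze}, and examines the possible chains of equilibria. It computes a center manifold at the exclusion threshold and quotes Gaunersdorfer's theorem~\citep{Gaunersdorfer} for the time average.

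We replace these tools with three calculations. First, we weight the strategies so that a relative entropy changes at a rate proportional to a single square. The same weights work in both regimes whenever an interior equilibrium exists, and the sign of the determinant of the payoff matrix tells whether trajectories move inward or outward. Second, for a trajectory moving outward, we show that the combined share of the two trailing strategies has a bounded integral while the third is in the lead. The remaining assertions about the cycle follow from this bound. Third, when there is no interior equilibrium, we read the equations for two ratios of shares as logistic equations.

Three lines of earlier work underlie the proof. The first is the Lyapunov method. Relative entropy is the classical Lyapunov function for evolutionarily stable states~\citep{HSS,Zeeman}. The closest precedent for our first step is the proof of Zeeman's theorem on rock--paper--scissors games in Hofbauer and Sigmund~\citep[Section~7.7]{HS}, which also rescales the shares before using this function. We borrow that idea, along with LaSalle's invariance argument~\citep{LaSalle}. For the cyclic game alone, our step is about as long as theirs. The saving is that our weights also cover accommodation.

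The second line concerns the cycle, which goes back to May and Leonard~\citep{MayLeonard}. Gaunersdorfer obtained the time averages from the passages near the saddles~\citep{Gaunersdorfer}. Their limit set is the Shapley triangle of the best-response dynamics~\citep{GH}, a connection later explained through perturbed differential inclusions~\citep{HSV}. We use two familiar devices from this literature: integrating logarithmic growth rates to locate time averages~\citep{HS}, and cutting a trajectory where the leading strategy changes, as is done most recently in~\citep{BP}. What we add is the explicit inequality~\eqref{eq:key}. It controls a whole period of leadership at once, so that motion near a saddle and motion along an edge need no separate treatment.

The third line is predator--prey theory. Ratios of shares obey a Lotka--Volterra system~\citep{Hofbauer81}, a fact that Durrett, for example, uses to transfer Lyapunov functions to three-strategy games~\citep{Durrett}. Dividing by the public's share turns the accommodation regime into the textbook predator--prey model in which both species limit their own growth. Its alternative between coexistence and loss of the predator is classical~\citep{Volterra,Goh,HS}. We prove directly what we need of it.

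\secref{sec:results} contains the proofs, each ending with the statement it establishes. \secref{sec:discussion} notes what else the argument gives and where it stops. \secref{sec:methods} verifies the two elementary facts about differential equations that we use.

\section{Results}
\label{sec:results}

\subsection{Payoffs, dynamics, and equilibria}

We begin by writing the two regimes as one game. The shares $x=(x_D,x_P,x_A)$ of defenders, the public, and disruptors are nonnegative and sum to one. They lie in a simplex with vertices $e_D,e_P,e_A$ and follow the replicator equation~\citep{TaylorJonker},
\begin{equation}
\dot x_i=x_i\big(\pi_i(x)-\bar\pi(x)\big),\qquad
M=\begin{pmatrix}0&-a_D&b_D\\ b_P&0&c_P\\ -a_A&c_A&0\end{pmatrix},
\label{eq:rep}
\end{equation}
where $\pi_i(x)=(Mx)_i$, $\bar\pi(x)=x^\top Mx$, and $a_D,a_A,b_D,b_P,c_A>0$. Accommodation is the case $c_P>0$. Exploitation is the case $c_P<0$, in which we also write $a_P=-c_P$ and $b_A=c_A$. We consider interior trajectories, whose shares are positive initially and hence at all times.

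Two numbers determine the outcome,
\begin{equation}
H=b_Dc_A-c_P(c_A+a_D),\qquad K=\det M=b_Db_Pc_A+a_Aa_Dc_P.
\end{equation}
Under accommodation, $K>0$ always. Under exploitation, $H>0$ always, and $K<0$ is the product condition $a_Pa_Aa_D>b_Pb_Ab_D$.

Put $\alpha=a_A+b_P$ and $\beta=b_D-c_P$, so that $H=\beta c_A-a_Dc_P$. In either regime, $H\ge0$ implies $\beta>0$. Let $u=x_D/x_P$ and $v=x_A/x_P$, and let a prime denote differentiation with respect to $\tau=\int_0^t x_P\,ds$. Subtracting growth rates in \eqref{eq:rep} gives
\begin{equation}
u'=u(-a_D-b_Pu+\beta v),\qquad v'=v(c_A-\alpha u-c_Pv).
\label{eq:uv}
\end{equation}
Eliminating each variable in turn from the right sides, we find
\begin{equation}
c_P\frac{u'}{u}+\beta\frac{v'}{v}=H-N_Pu,\qquad
\alpha\frac{u'}{u}-b_P\frac{v'}{v}=N_Pv-N_A,
\label{eq:elim}
\end{equation}
where $N_P=\alpha\beta+b_Pc_P=a_A\beta+b_Db_P$ and $N_A=\alpha a_D+b_Pc_A>0$.

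At an interior equilibrium, the second identity forces $N_P>0$, and the first then forces $H>0$. Conversely, $H>0$ gives $\beta>0$ and $N_P>0$, and $(u^*,v^*)=(H,N_A)/N_P$ is an equilibrium of \eqref{eq:uv}. So there is an interior equilibrium if and only if $H>0$, and it is the single point
\begin{equation}
x^*=(H,N_P,N_A)/S,\qquad S=H+N_P+N_A.
\label{eq:xstar}
\end{equation}
The Jacobian of \eqref{eq:uv} there satisfies
\begin{equation}
J=\begin{pmatrix}-b_Pu^*&\beta u^*\\-\alpha v^*&-c_Pv^*\end{pmatrix},\qquad
\operatorname{tr}J=-\frac{K}{N_P},\qquad \det J=\frac{HN_A}{N_P}.
\label{eq:J}
\end{equation}
Returning to the time $t$ multiplies the eigenvalues at an equilibrium by $x_P>0$. Hence both eigenvalues at $x^*$ have negative real part if $K>0$, and both have positive real part if $K<0$.

\subsection{Both regimes: a Lyapunov identity}

Suppose that $H>0$. We show that the sign of $K$ governs the whole interior. Give the strategies weights $(\ell_D,\ell_P,\ell_A)=(b_P,a_D,\lambda)$, and for $x\in\mathbb R^3$ set $L(x)=\sum_i\ell_ix_i$ and $Q(x)=\sum_i\ell_ix_i\pi_i(x)$. The first two weights cancel the terms in $x_Dx_P$, leaving
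\[
Q(x)=x_A\big[(b_Pb_D-\lambda a_A)x_D+(a_Dc_P+\lambda c_A)x_P\big].
\]
Choose $\lambda=a_Db_P\beta/G>0$, where $G=a_Aa_D+b_Pc_A$. The coefficients in the bracket become $b_PK/G$ and $a_DK/G$, so
\begin{equation}
Q(x)=\frac KG\,x_A\big(L(x)-\lambda x_A\big).
\label{eq:Q}
\end{equation}

Now rescale the state to $y=x/L(x)$, and let $y^*=x^*/L(x^*)$. Because $\dot L=Q-\bar\pi L$ along trajectories,
\begin{equation}
\dot y_i/y_i=L(x)\big(\pi_i(y)-Q(y)\big).
\label{eq:y}
\end{equation}
The vectors $(\ell_iy_i^*)$ and $(\ell_iy_i)$ each sum to one. Their relative entropy $V=\sum_i\ell_iy_i^*\log(y_i^*/y_i)$ vanishes at $x^*$, is positive elsewhere, and tends to infinity exactly when $x$ approaches the boundary. By \eqref{eq:y},
\begin{equation}
\frac{\dot V}{L(x)}=\sum_i\ell_i(y_i-y_i^*)\,\pi_i(y)=Q(y-y^*)=-\frac{\lambda K}{G}\,(y_A-y_A^*)^2.
\label{eq:V}
\end{equation}
The second equality holds because $\pi_i(y^*)$ is independent of $i$ and $L(y-y^*)=0$. The third is \eqref{eq:Q}.

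Let $K\ne0$. We claim that a trajectory on which $V$ stays bounded converges to $x^*$. Its limit set lies in the interior and consists of trajectories on which $V$ is constant (\secref{sec:methods}). On these, $y_A\equiv y_A^*$ by \eqref{eq:V}. Then $\dot y_A=0$, so \eqref{eq:y} and \eqref{eq:Q} give $\pi_A(y)=Q(y)=Q(y^*)=\pi_A(y^*)$. Thus the two linear forms
\[
b_Py_D+a_Dy_P=1-\lambda y_A\qquad\text{and}\qquad -a_Ay_D+c_Ay_P=\pi_A(y)
\]
take the same values at $y$ as at $y^*$. Their determinant is $G>0$, so $y=y^*$, which proves the claim.

If $K>0$, then $V$ is nonincreasing and therefore bounded. If $K<0$ and $x(0)\ne x^*$, then $V$ is positive and nondecreasing. The trajectory cannot converge to $x^*$, so $V\to\infty$. For $H>0$ and every interior starting point other than $x^*$, we conclude that
\begin{equation}
x(t)\to x^*\quad\text{if }K>0,\qquad\qquad \min_i x_i(t)\to0\quad\text{if }K<0.
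\label{eq:dichotomy}
\end{equation}

\subsection{The exploitation regime: residence times}

Assume exploitation with $K<0$, and fix a non-equilibrium interior trajectory. Its smallest share $\varepsilon(t)$ tends to zero by \eqref{eq:dichotomy}. The game keeps its form under the relabeling $D\to P\to A\to D$, so each calculation below has two cyclic counterparts. We will use the payoff differences
\begin{equation}
\begin{aligned}
\pi_P-\pi_D&=b_Px_D+a_Dx_P-(a_P+b_D)x_A,\\
\pi_D-\pi_A&=a_Ax_D+b_Dx_A-(a_D+b_A)x_P.
\end{aligned}
\label{eq:diff}
\end{equation}
The first is positive on the edge $x_A=0$, so the boundary is the heteroclinic cycle $D\to P\to A\to D$.

Say that a strategy \emph{leads} when its share is largest. If $D$ and $P$ tie for the lead at a late time, then $x_A=\varepsilon$ is small, $\pi_P-\pi_D>0$, and $x_P/x_D$ crosses one with positive derivative. Late ties are therefore isolated, and each passes the lead one step along the cycle. They divide the late times into intervals with a single leader, which we call \emph{reigns}.

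During a reign of $D$, consider
\[
f=\frac{x_P-x_A}{x_D}\in[-1,1].
\]
Here $x_D\ge\frac13$ and $x_Px_A\le\varepsilon(x_P+x_A)$. Put $C=a_P+b_D+a_D+b_A$ and $\kappa=\frac12\min\{b_P,a_A\}$. Once $3C\varepsilon\le\kappa$, substituting \eqref{eq:diff} and dropping two squares gives
\begin{equation}
\dot f=\frac{x_P}{x_D}(\pi_P-\pi_D)+\frac{x_A}{x_D}(\pi_D-\pi_A)
\ \ge\ b_Px_P+a_Ax_A-3Cx_Px_A\ \ge\ \kappa(1-x_D).
\label{eq:key}
\end{equation}
However long the reign lasts, it follows that
\begin{equation}
\int_{\text{reign}}(1-x_D)\,dt\le 2/\kappa.
\label{eq:bound}
\end{equation}
The growth rate $\pi_j-\bar\pi$ equals $M_{jD}$ at $e_D$, so it is $M_{jD}+O(1-x_D)$ everywhere. For any times $s<t$ in the reign, \eqref{eq:bound} yields
\begin{equation}
\log x_j(t)-\log x_j(s)=M_{jD}\,(t-s)+O(1),
\label{eq:linear}
\end{equation}
with an error bound that depends only on $M$.

Since $M_{PD}=b_P>0$ and $x_P\le1$, the reign must end. There are thus infinitely many reigns $[t_n,t_{n+1}]$, in cyclic order. In a reign of $D$, the share $x_P$ goes from $\varepsilon(t_n)$ to at least $\frac13$, and $x_A$ goes from at least $\frac13$ to $\varepsilon(t_{n+1})$. With $T_n=t_{n+1}-t_n$, equation \eqref{eq:linear} becomes
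\[
-\log\varepsilon(t_n)=b_PT_n+O(1),\qquad -\log\varepsilon(t_{n+1})=a_AT_n+O(1).
\]
The first relation shows that $T_n\to\infty$. Its counterpart for the next reign, combined with the second, gives $T_{n+1}=(a_A/b_A)T_n+O(1)$.

Fix $0<\eta<\frac12$, and define the residence time near $e_D$ as the time spent in $\{x_D>1-\eta\}$ on one circuit. By \eqref{eq:bound}, it differs from $T_n$ by at most $2/(\kappa\eta)$. Residence times therefore tend to infinity, with the same limiting ratios as the reigns.

Finally, $f$ runs from $-1+o(1)$ to $1-o(1)$ during each reign of $D$, and it is a one-to-one coordinate on the part of the boundary where $D$ leads. Since $\varepsilon\to0$, every point of that part is a limit point. The limit set of the trajectory is the entire cycle.

\subsection{The exploitation regime: the time average}

Let $m(t)=\frac1t\int_0^tx(s)\,ds$. The mean payoff $\bar\pi$ vanishes at the vertices, so by \eqref{eq:bound} each reign contributes $O(1)$ to $\int|\bar\pi|\,ds$. Because $T_n\to\infty$, only $o(t)$ reigns begin before time $t$. Integrating $\dot x_j/x_j=\pi_j-\bar\pi$ and dividing by $t$ therefore gives
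\begin{equation}
\pi_j(m(t))=\frac{\log x_j(t)}{t}+o(1).
\label{eq:avg}
\end{equation}

Define three interior points of the simplex by
\begin{equation}
z^D\propto(a_Pb_A,\,a_Pa_A,\,b_Pb_A),\quad
z^P\propto(b_Ab_D,\,a_Ab_D,\,a_Aa_D),\quad
z^A\propto(a_Da_P,\,b_Db_P,\,a_Db_P).
\label{eq:z}
\end{equation}
The matrix $M$ sends the displayed vectors to $Ke_D$, $Ke_P$, and $Ke_A$. Thus $Mz^j=-\delta_je_j$ with $\delta_j>0$, and the $z^j$ are the vertices of a nondegenerate triangle. Write $m=\sum_j\theta_jz^j$ with $\sum_j\theta_j=1$. Then $\pi_j(m)=-\delta_j\theta_j$, and \eqref{eq:avg} reads
\[
\theta_j(t)=\frac{|\log x_j(t)|}{\delta_j\,t}+o(1).
\]
Every $\theta_j$ is at least $-o(1)$, and $\theta_j=o(1)$ whenever $j$ leads. Every accumulation point of $m$ therefore lies on the boundary of the triangle.

Conversely, $\theta_D=o(1)$ throughout a reign of $D$. At its start $A$ also leads, so $\theta_P=1+o(1)$. At its end $P$ also leads, so $\theta_P=o(1)$. By the intermediate value theorem, every point of the side from $z^P$ to $z^A$ is an accumulation point, and likewise for the other two sides. Together with \eqref{eq:xstar} and \eqref{eq:J}, this proves the first result of~\citep{Topaz}.

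\medskip
\noindent\textbf{Proposition 1 (Resurgence).} \emph{In the exploitation regime, suppose that $a_Pa_Aa_D>b_Pb_Ab_D$. Then $x^*$ is the only interior equilibrium, and it repels. Every other interior trajectory has the heteroclinic cycle $D\to P\to A\to D$ as its limit set. Its residence times near the vertices tend to infinity, and the ratios of successive residence times, starting from $e_D$, tend to $a_A/b_A$, $a_D/b_D$, and $a_P/b_P$. The accumulation points of its time average form exactly the boundary of the triangle with vertices \eqref{eq:z}, so the time average has no limit.}

\subsection{The accommodation regime: coexistence and exclusion}

Now let $c_P>0$. System \eqref{eq:uv} has the equilibrium $(0,v^\dagger)$ with $v^\dagger=c_A/c_P$. It represents the \emph{coalition} $x^\dagger=(0,c_P,c_A)/(c_P+c_A)$ of the public and disruptors. The Jacobian there is triangular, with eigenvalues $H/c_P$ and $-c_A$. The coalition is thus a saddle for $H>0$ and a hyperbolic sink for $H<0$.

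If $H>0$, nothing remains to be proved. Since $K>0$, the point $x^*$ is a sink by \eqref{eq:J} and attracts the whole interior by \eqref{eq:dichotomy}.

Suppose that $H\le0$. The ratio $v$ decreases whenever $v>v^\dagger$, so it is bounded. The ratio $u$ decreases whenever $b_Pu>|\beta|\sup v$, so it too is bounded. Hence $x_P=1/(1+u+v)$ is bounded away from zero, and $\tau\to\infty$ as $t\to\infty$. Each equation in \eqref{eq:uv} has the logistic form $w'=w(g(\tau)-cw)$, with $g$ bounded and $c$ a positive constant. Positive solutions of such an equation satisfy (\secref{sec:methods})
\begin{equation}
\liminf g\ \le\ c\liminf w\ \le\ c\limsup w\ \le\ \max\{0,\limsup g\}.
\label{eq:logistic}
\end{equation}
We apply this three times. For $v$, we have $g=c_A-\alpha u\le c_A$, so $\limsup v\le v^\dagger$. For $u$, we have $g=\beta v-a_D$, and so $\limsup g\le\max\{-a_D,H/c_P\}\le0$. Hence $u\to0$. For $v$ again, we now have $g\to c_A$, so $v\to v^\dagger$. Every interior trajectory converges to the coalition.

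\subsection{The accommodation regime: the threshold}

At $H=0$ we have $\beta>0$ and $N_P>0$. With $k=\beta/c_P$, the first identity in \eqref{eq:elim} says that
\begin{equation}
\Big(\frac{1}{uv^k}\Big)'=\frac{N_P}{c_P}\,\frac1{v^k}.
\label{eq:exact}
\end{equation}
Since $v\to v^\dagger$, integration gives $\tau u\to c_P/N_P$. Since $x_D=ux_P$ and $\tau/t\to x_P^\dagger$, it follows that $t\,x_D\to c_P/N_P$. The other coordinate converges at least as fast, because $r=\tau(v-v^\dagger)$ satisfies
\[
r'=-(c_Pv-1/\tau)\,r-\alpha v\,\tau u.
\]
The coefficient in parentheses tends to $c_A>0$ and the last term is bounded, so $r$ is bounded. The distance from $x(t)$ to $x^\dagger$ is therefore of exact order $1/t$.

To identify the bifurcation, vary $c_P$ near the threshold and allow $u$ to be negative in \eqref{eq:uv}. Equilibria near the coalition lie on the line $c_Pv=c_A-\alpha u$, where the first equation reduces to $c_Pu'=u(H-N_Pu)$. They form two branches, $u=0$ and $u=H/N_P$, which cross transversally because $dH/dc_P=-(c_A+a_D)\ne0$. Formula \eqref{eq:J} holds along the whole second branch. As $H$ becomes negative, that branch leaves the simplex and changes from a sink to a saddle, while the coalition changes from a saddle to a sink. This proves the second result of~\citep{Topaz}.

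\medskip
\noindent\textbf{Proposition 2 (Exclusion or coexistence).} {\itshape In the accommodation regime, put $c_P^*=b_Dc_A/(c_A+a_D)$, so that $H$ has the sign of $c_P^*-c_P$.
\begin{enumerate}
\item[(i)] For $H<0$, no interior equilibrium exists. The coalition $x^\dagger$ is a hyperbolic sink and attracts every interior trajectory, so $x_D\to0$ and $x_A\to c_A/(c_P+c_A)$.
\item[(ii)] For $H=0$, no interior equilibrium exists and $x^\dagger$ is not hyperbolic. It attracts every interior trajectory at a rate of exact order $1/t$, with $x_D(t)\sim c_P/(N_Pt)$.
\item[(iii)] For $H>0$, the coalition is a saddle. The only interior equilibrium, $x^*=(H,N_P,N_A)/S$, is a sink and attracts every interior trajectory.
\end{enumerate}
At $c_P=c_P^*$, the two equilibria cross on the boundary of the simplex and exchange stability in a transcritical bifurcation.\par}

\section{Discussion}
\label{sec:discussion}

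Each general theorem in the original argument has given way to a formula that can be checked by hand. The identity \eqref{eq:V} and the comparison \eqref{eq:logistic} make it unnecessary to list limit sets or exclude periodic orbits. The inequality \eqref{eq:key} replaces the theory of time averages near heteroclinic cycles, and \eqref{eq:exact} replaces the center manifold.

The identity also settles the exploitation games that Proposition~1 leaves out. If $K>0$, then \eqref{eq:dichotomy} gives convergence to $x^*$ from the whole interior. If $K=0$, then $V$ is conserved. Since $V$ is strictly convex in $y$ and tends to infinity at the boundary, its positive level sets are closed curves without equilibria, and so are periodic orbits.

A reader who wants only Proposition~2 can skip the weights altogether. For $c_P>0$ and $H>0$, Volterra's classical function~\citep{Volterra,Goh} $E=\alpha(u-u^*\log u)+\beta(v-v^*\log v)$ has compact sublevel sets in the open quadrant and satisfies
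\[
E'=-\alpha b_P(u-u^*)^2-\beta c_P(v-v^*)^2,
\]
which gives the convergence in (iii). Under exploitation the two terms have opposite signs, and this is why we used $V$.

The argument has two limitations. First, it is specific to three strategies with linear payoffs, where the weights provide just enough freedom to reduce a quadratic form to one square. Second, it concerns the deterministic model. It does not address the finite-population simulations in~\citep{Topaz} or the empirical basis of the payoffs.

\section{Methods}
\label{sec:methods}

\subsection{Monotone functions and limit sets}

We recall the invariance argument of LaSalle~\citep{LaSalle}. Let $V$ be continuous on the interior of the simplex and tend to infinity at the boundary. Suppose that $V(x(t))$ is monotone and bounded, with limit $V_\infty$. The trajectory then stays in a compact subset of the interior. If $x(s_n)\to p$ with $s_n\to\infty$, continuous dependence on initial conditions gives $x(s_n+s)\to p(s)$ for each $s\ge0$, where $p(s)$ is the trajectory starting at $p$. Thus $p(s)$ is also a limit point, and $V(p(s))=V_\infty$ for all $s\ge0$. If only one point $p$ can have this property, compactness gives $x(t)\to p$.

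\subsection{The logistic comparison}

To verify \eqref{eq:logistic}, let $w>0$ solve $(\log w)'=g(\tau)-cw$ for $\tau\ge0$. Take any $h>0$ with $ch>\limsup g$. At late times, $(\log w)'$ is below a fixed negative number whenever $w\ge h$. So $w$ falls below $h$ in finite time and stays there, which proves the upper bound. If $0<ch<\liminf g$, then at late times $(\log w)'$ exceeds a fixed positive number whenever $w\le h$, so $w$ eventually stays above $h$. This proves the lower bound when $\liminf g>0$, and otherwise it holds because $w>0$.

\section{Data and code availability}

The proofs use no data or numerical computation.

\end{document}
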